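# On a Derivative-Free Projection and Cutting-Plane Method for Solving Monotone Equations on Arbitrary Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abubakar, Aremu, Muhammad and Jaiyeola [European Journal of Pure and Applied Mathematics 19.2 (2026): 6828] proved that an inertial Dai–Liao-type projection method converges for Lipschitz monotone equations with a convex constraint set. We give a different derivative-free method that needs no convexity. Its iterates converge to a solution on every closed set $C\subset\mathbb R^n$, provided the mapping is continuous and satisfies Minty's condition on $\mathbb R^n$ at some point of $C$. If the mapping is 1-Lipschitz and that point lies in a given ball of radius $R$, a prescribed residual $\epsilon$ is reached in $O(b\,n\log(2R/\epsilon))$ evaluations. Here $b$ is a geometric parameter, equal to $1$ for convex sets and at most $2^s$ for convex sets with $s$ integrality constraints. For every closed set, $O_n((R/\epsilon)^{(n-1)/2})$ evaluations suffice. Among deterministic methods, the mixed-integer bound is optimal for $s\le n/2$ and small $\epsilon$, and the last bound is optimal in each fixed dimension $n\ge2$. Only evaluations of the mapping are counted: each iteration also solves an auxiliary global optimization problem over $C$.

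**2020 Mathematics Subject Classifications:** 65H10, 65K15, 90C11, 90C60

**Key Words and Phrases:** Derivative-free method, nonlinear equations, nonconvex constraints, evaluation complexity

## 1. Introduction

We study the constrained equation

$$F(x)=0,\qquad x\in C,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is available only through its values, $n\ge2$, and $C$ is a known closed set. The mapping is monotone if $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$. If $F$ is monotone, or just pseudomonotone, every solution $x^*$ satisfies Minty's condition

$$F(y)^T(y-x^*)\ge0\qquad\forall y\in\mathbb R^n.\tag{2}$$

Many derivative-free methods for (1) use the separating hyperplane of Solodov and Svaiter [2], which Wang *et al.* [3] adapted to convex constraints. Abubakar *et al.* [1] combined it with inertia, a Dai–Liao direction and an adaptive line search. Their Theorem 1 says that the iterates converge to a solution when $C$ is convex, (1) is solvable, and $F$ is monotone and Lipschitz continuous. They list the last two hypotheses on $C$ but apply them at trial points that may leave $C$, so we read them as hypotheses on $\mathbb R^n$.

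The hypotheses on $F$ have been weakened in several ways. Jian *et al.* [4] treat pseudomonotone mappings. Ibrahim *et al.* [5] and Hamiss *et al.* [6] dispense with Lipschitz continuity. For Lipschitz variational inequalities with a Minty solution, Anagnostides *et al.* [7] obtain complexity polynomial in $n$ and $\log(1/\epsilon)$ by using extragradient cuts in the ellipsoid method. Soleymani *et al.* [8] give a resolvent counterpart.

These results concern convex feasible sets, which excludes integrality, sparsity and normalization constraints. Substituting a nonconvex projection does not work. For $F(x)=x/8$, $C=\mathbb Z^n$ and $x_0=e_1$, the algorithm of [1] moves by less than $1/4$ and is projected back to $e_1$ at every iteration.

The closest work on nonconvex sets concerns convex minimization. Outer approximation in the style of Kelley [9] gives convergent subsequences. Basu and Oertel [10] bound the number of evaluations by cutting at centerpoints. With $s$ integer and $d=n-s\ge1$ continuous variables, their upper and lower bounds have orders $2^sdn\log(1/\epsilon)$ and $2^sd\log(1/\epsilon)$; see also [11]. A conjecture of Oertel on centerpoints would remove the factor $d$ from the upper bound.

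We remove convexity from the theorem of [1] and determine what this costs. In items 2–4 below, $F$ is 1-Lipschitz, and the method is given a bound $R\ge\|x^*\|$ and a tolerance $\epsilon\le R$.

1. If $C$ is closed, $F$ is continuous and (2) holds for some $x^*\in C$, the whole sequence of iterates converges to a solution (Theorem 1).
2. A point of $C$ with residual at most $\epsilon$ is found in
$$O\big(b\,\min\{n\log(2R/\epsilon),\,(R/\epsilon)^2\}\big)$$
evaluations, where $b$ is the separation number of Definition 1 (Theorem 2). For mixed-integer sets $b\le2^s$. This yields the bound that Oertel's conjecture would give, without proving the conjecture.
3. For every closed set, the same method needs only $O_n((R/\epsilon)^{(n-1)/2})$ evaluations.
4. No deterministic method improves the order in item 3, or the order $2^sn\log(1/\epsilon)$ for $s\le n/2$ and small $\epsilon$, even for monotone mappings (Theorems 3 and 4).

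For convex $C$ the orders in item 2 are classical. To our knowledge, the results for nonconvex $C$ are new. The method uses neither inertia nor conjugate directions. It stores all its cuts, and its subproblems can be NP-hard, as (1) itself is for affine monotone $F$ and $C=\{0,1\}^n$. We make no claim about arithmetic cost.

Section 2 gives the tools and the algorithm. Section 3 proves convergence and the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries and Algorithm

We write $B(x,r)$ for the closed Euclidean ball. A convex body is a compact convex set with nonempty interior. The symbols $c_n,c_n'$ denote positive constants that depend only on $n$ and may change from line to line.

**Definition 1.** Let $S\subset\mathbb R^n$ be compact and $\eta>0$. The *separation number* $b_\eta(S)$ is the least $m\ge1$ with the following property. Whenever $D$ and $K$ are closed convex sets with $\operatorname{dist}(K,S\cap D)\ge\eta$, the set $S\cap D$ is covered by $m$ convex sets disjoint from $K$. We put $b(S)=\sup_{\eta>0}b_\eta(S)$.

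Covering by small cubes shows that $b_\eta(S)$ is finite. It is a scale-dependent version of the number of facets of maximal $S$-free convex sets, studied in [12, 13].

**Lemma 1.**

(i) *If $S$ is a union of $m$ convex sets, then $b(S)\le m$.*

(ii) *If $S=(\mathbb Z^s\times\mathbb R^{n-s})\cap E$ with $E$ compact and convex, then $b(S)\le2^s$.*

*Proof.* For (i), intersect the $m$ sets with $D$.

For (ii), we may assume that $s\ge1$ and $K\cap D\cap E\ne\emptyset$. The image $K'$ of this set in $\mathbb R^s$ is compact and convex, and contains no integer point. Hence some open convex neighbourhood of $K'$ contains none either. By Lovász's theorem [14], such a neighbourhood lies in a polyhedron with at most $2^s$ facets and no interior integer point. The closed outer half-spaces of the facets cover $\mathbb Z^s$ and miss $K'$. Their preimages in $\mathbb R^n$, intersected with $D\cap E$, form the required cover. ∎

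**Lemma 2** ([15, Section 5]). *Let $X$ be a nonconstant affine function of a random vector with a log-concave density. Then $X$ has a log-concave density, and $u\mapsto\Pr(X\ge u)$ is log-concave. If $X$ has mean $0$ and variance $1$, its density is at most $1$ and $\Pr(X\ge0)\ge1/e$.*

The next lemma is an instance of the known relation between the Cramér transform and half-space depth; see [16]. We prove the form we need.

**Lemma 3.** *Let $\mu$ be a probability measure with a log-concave density, and suppose that $\int e^{\xi^T(y-x)}d\mu(y)\ge1/4$ for all $\xi\in\mathbb R^n$. Then every half-space with $x$ on its boundary has measure at least $10^{-3}$.*

*Proof.* Let $g\ne0$, $X=g^T(y-x)$, $T(u)=\mu(X\ge u)$ and $p=10^{-3}$. Suppose that $T(0)<p$. Choose $a>0$ with $T(-a)=p^{1/2}$, and put $\lambda=\ln(1/p)/(4a)$. For $u\ge0$, log-concavity gives

$$T(u)\le T(0)\big(T(0)/T(-a)\big)^{u/a}\le pe^{-2\lambda u}.$$

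Consequently,

$$\int e^{\lambda X}d\mu\le e^{-\lambda a}+T(-a)+\int_0^\infty\lambda e^{\lambda u}T(u)\,du\le p^{1/4}+p^{1/2}+p<\tfrac14,$$

which contradicts the hypothesis. ∎

### 2.1. Proposed Choice of the Iterate

For a convex body $P$, we measure how central a point $x$ is by

$$V_P(x)=\inf_{\theta\in\mathbb R^n}\int_Pe^{\theta^T(y-x)}dy.\tag{3}$$

The function $-\ln V_P$ is the entropic barrier of Bubeck and Eldan [17]. We use the following standard facts about exponential families; see [17].

- For $x\in\operatorname{int}P$, the infimum is attained at a unique $\theta(x)$, and $\theta(x)=-\nabla\ln V_P(x)$.
- The probability density $e^{\theta(x)^T(y-x)}/V_P(x)$ on $P$ has mean $x$. We call its covariance matrix $\Sigma(x)$.
- The map $\theta:\operatorname{int}P\to\mathbb R^n$ is a diffeomorphism with Jacobian matrix $\Sigma(x)^{-1}$.

We also use the Macbeath region $M_P(x)=P\cap(2x-P)$.

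**Lemma 4.**

(i) *$V_P$ is log-concave, upper semicontinuous and nondecreasing in $P$, and $\operatorname{vol}M_P(x)\le V_P(x)\le\operatorname{vol}P$.*

(ii) *$V_P((1-\lambda)x+\lambda z)\ge(1-\lambda)^nV_P(x)$ for $x\in\mathbb R^n$, $z\in P$ and $0\le\lambda<1$.*

(iii) *For $x\in\operatorname{int}P$, we have $\|\theta(x)\|\le n/\operatorname{dist}(x,\partial P)$. The quantities $\operatorname{vol}M_P(x)$, $V_P(x)$ and $\sqrt{\det\Sigma(x)}$ agree up to factors depending only on $n$.*

*Proof.* (i) The function $\ln V_P$ is an infimum of affine functions. Monotonicity in $P$ is clear. Taking $\theta=0$ gives the upper bound. Jensen's inequality on $M_P(x)$, which is symmetric about $x$, gives the lower bound.

(ii) The body $(1-\lambda)P+\lambda z$ lies in $P$. Use monotonicity and change variables in (3).

(iii) Differentiating (ii) at $\lambda=0$ gives $\theta(x)^T(z-x)\le n$ for all $z\in P$. This proves the first assertion.

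By Lemma 2, the support of a log-concave variable with mean $0$ and variance $1$ extends at least to $1/e$. Comparing support functions gives $x+e^{-1}\Sigma(x)^{1/2}B(0,1)\subset P$. This ellipsoid is symmetric about $x$, so it lies in $M_P(x)$. The density above has entropy $\ln V_P(x)$, which is at most the entropy of a Gaussian with the same covariance. Thus

$$c_n\sqrt{\det\Sigma(x)}\le\operatorname{vol}M_P(x)\le V_P(x)\le(2\pi e)^{n/2}\sqrt{\det\Sigma(x)}.\qquad∎$$

The algorithm keeps two polyhedra. The first, $D_k$, contains the points not yet excluded. The second, $H_k$, is slightly larger and is used to measure centrality. A stack of nested search regions prevents the iterates from jumping indefinitely between different solutions.

**Algorithm 1.** *Derivative-free projection and cutting-plane algorithm*

**Initialization.** Choose $R_0>0$ and a positive sequence $\tau_1\ge\tau_2\ge\cdots$ tending to $0$. Set $R=R_0$, $D_0=H_0=\mathbb R^n$, $\alpha_{-1}=1$, $j=1$ and $k=0$. Put $B(0,R)$ on the stack.

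**Step 1.** Remove sets from the top of the stack as long as they are disjoint from $C\cap D_k$. If the stack becomes empty, double $R$, put $B(0,R)$ on the stack, and repeat this step. With $Q$ the top set, define

$$S_k=C\cap D_k\cap Q,\qquad P_k=H_k\cap B(0,2R).$$

**Step 2.** If $k$ is even, let $x_k$ maximize $V_{P_k}$ over $S_k$. If $k$ is odd, let $x_k$ be a projection of the origin onto $S_k$. If $F(x_k)=0$, stop.

**Step 3.** Let $\alpha_k$ be the largest of the numbers $2^{-i}\alpha_{k-1}$, $i\ge0$, for which $w_k=x_k-\alpha_kF(x_k)$ satisfies

$$\|F(w_k)-F(x_k)\|\le\tfrac12\|F(x_k)\|.\tag{4}$$

**Step 4.** Set

$$D_{k+1}=\{y\in D_k:F(w_k)^T(y-w_k)\le0\},\qquad H_{k+1}=\{y\in H_k:F(w_k)^T(y-x_k)\le0\}.$$

**Step 5.** If $\|F(x_k)\|\le\tau_j$, put $Q\cap B(x_k,2^{-h})$ on the stack, where $h$ is the current height of the stack, and increase $j$ by one. In either case, increase $k$ by one and return to Step 1.

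**Remark 1.** Selecting $x_k$ requires no evaluation of $F$. The cut defining $D_{k+1}$ is that of [2], and its use as a deep cut follows [7]. The test (4) is of Khobotov's type [18]. The odd steps are a full-memory form of Haugazeau's projection [19].

## 3. Convergence Analysis

We use the following assumptions. The third is needed only for the evaluation bounds.

(A1) The set $C$ is closed, and some $x^*\in C$ satisfies (2).

(A2) The mapping $F$ is continuous on $\mathbb R^n$.

(A3) There are $L>0$ and $\beta\in(0,1]$ such that $\|F(x)-F(y)\|\le L\|x-y\|^\beta$ for all $x,y\in\mathbb R^n$.

Let $q\ge0$ be the least integer with $2^qR_0\ge\|x^*\|$. Put $\bar R=2^qR_0$ and $b_\eta=b_\eta(C\cap B(0,\bar R))$.

**Lemma 5.** *Under* (A1) *and* (A2), *Algorithm 1 is well defined, $x^*\in D_k$ for all $k$, and $R\le\bar R$ throughout. Moreover,*

$$r_k:=\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|}\ge\frac{\alpha_k\|F(x_k)\|}{3},\tag{5}$$

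$$\|x_l-x_k\|\ge r_k\quad(l>k),\qquad B\big(x,\min\{R,r_0,\dots,r_{k-1}\}\big)\subset P_k\quad(x\in S_k).\tag{6}$$

*Proof.* Condition (2) gives $x^*\in D_k$. Hence $B(0,R)$ is never removed once $R\ge\|x^*\|$, and Step 1 ends with $R\le\bar R$ and $S_k\ne\emptyset$.

The line search ends by continuity. From (4) we get $F(w_k)^TF(x_k)\ge\frac12\|F(x_k)\|^2$ and $0<\|F(w_k)\|\le\frac32\|F(x_k)\|$. These give (5).

Every $y\in D_{k+1}$ satisfies $F(w_k)^T(y-x_k)\le-r_k\|F(w_k)\|$, which gives both statements in (6). In particular, $P_k$ is a convex body. Since $S_k$ is compact, Step 2 has a solution by Lemma 4(i). ∎

The next lemma is the main step. A convex region in which centrality is at most $2t$ can contain only boundedly many successive cutting points of centrality at least $t/2$. The bound does not depend on $n$.

**Lemma 6.** *Let $P\supset P^1\supset\dots\supset P^m$ be convex bodies, let $t>0$, and let $G$ be a convex set on which $V_P\le2t$. Let $z_1,\dots,z_m\in G\cap\operatorname{int}P$ satisfy $V_{P^i}(z_i)\ge t/2$. Suppose that, for $i<m$, the body $P^{i+1}$ lies in a closed half-space with $z_i$ on its boundary. Then $m\le1400$.*

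*Proof.* Let $z$ maximize $V_P$ over $\operatorname{conv}\{z_1,\dots,z_m\}$, and let $\theta=\theta(z)$ be taken with respect to $P$. First-order optimality gives $\theta^T(z_i-z)\ge0$ for every $i$. Define

$$Z_i=\int_{P^i}e^{\theta^T(y-z)}dy\le V_P(z)\le2t.$$

For every $\xi\in\mathbb R^n$,

$$\int_{P^i}e^{\xi^T(y-z_i)}e^{\theta^T(y-z)}dy=e^{\theta^T(z_i-z)}\int_{P^i}e^{(\xi+\theta)^T(y-z_i)}dy\ge V_{P^i}(z_i)\ge\frac t2.$$

Taking $\xi=0$ gives $Z_i\ge t/2$. Dividing by $Z_i$ shows that the log-concave density $e^{\theta^T(y-z)}/Z_i$ on $P^i$ satisfies the hypothesis of Lemma 3 at $z_i$. Hence $Z_{i+1}\le(1-10^{-3})Z_i$. It follows that $(1-10^{-3})^{m-1}\ge1/4$, so $m\le1400$. ∎

Lemmas 7–9 share the following setting. Fix $\delta\in(0,R_0]$ and $N$ such that $r_k\ge\delta$ for all $k<N$. Fix one entry $Q$ of the stack, and let $I$ be the set of iterations $k<N$ in which this entry is on top in Step 2. Along $I$, the radius $R$ is constant and the sets $S_k$ and $P_k$ decrease.

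For $t\in\{2^i:i\in\mathbb Z\}$, put

$$I_t=\{k\in I:\ k\text{ even},\ t/2<V_{P_k}(x_k)\le t\}.$$

If $k$ is the first index in $I_t$, write $P=P_k$ and $S=S_k$. Step 2 and (6) give

$$x_l\in S\ \ (l\in I_t),\qquad V_P\le t\ \text{ on }S,\qquad B(x,\delta)\subset P\ \ (x\in S).\tag{7}$$

By Lemma 6, *a convex set on which $V_P\le2t$ contains $x_l$ for at most $1400$ indices $l\in I_t$.*

**Lemma 7.** *The set $I$ has at most $2800\,b_{\delta/(2n)}\,n\log_2(2\bar R/\delta)$ even elements.*

*Proof.* By Lemma 4(i) and (6), each $V_{P_k}(x_k)$ lies between the volumes of $B(0,\delta)$ and $B(0,2R)$. So at most $2+n\log_2(2R/\delta)\le2n\log_2(2\bar R/\delta)$ of the sets $I_t$ are nonempty.

Fix one of them, and let $K=\{y:V_P(y)\ge2t\}$. This set is closed and convex. Put $\lambda=1/(2n)$, and suppose that $y\in K$ and $x\in S$ satisfy $\|x-y\|<\lambda\delta$. Then $z=x+(1-\lambda)(x-y)/\lambda$ lies in $P$ by (7), and $x=(1-\lambda)y+\lambda z$. Lemma 4(ii) gives

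$$V_P(x)\ge(1-\lambda)^n\,2t>t,$$

contrary to (7).

Hence $\operatorname{dist}(K,S)\ge\delta/(2n)$. By Definition 1, $S$ is covered by $b_{\delta/(2n)}$ convex sets on which $V_P<2t$. Therefore $|I_t|\le1400\,b_{\delta/(2n)}$. ∎

**Lemma 8.** *With $\eta=\delta^2/(32\bar R)$, the set $I$ has at most $17\,b_\eta(\bar R/\delta)^2$ odd elements.*

*Proof.* Put $\Delta=\delta^2/16$, and group the odd indices by the value of $\lfloor\|x_k\|^2/\Delta\rfloor$. There are at most $17(\bar R/\delta)^2$ groups.

Let $k$ be the first index of a group, and put $\rho=\|x_k\|$. The set $K=\{y:\|y\|\le\rho-\eta\}$, which may be empty, has distance at least $\eta$ from $S_k$. So $S_k$ is covered by $b_\eta$ convex sets that miss $K$.

Suppose that two iterates $x_l,x_{l'}$ of the group lie in the same covering set. Their midpoint $z$ lies outside $K$, so $\|z\|^2\ge\rho^2-2\rho\eta\ge\rho^2-\Delta$. Then

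$$\|x_l-x_{l'}\|^2=2\|x_l\|^2+2\|x_{l'}\|^2-4\|z\|^2\le8\Delta<\delta^2,$$

contrary to (6). Thus each group has at most $b_\eta$ elements. ∎

The next bound holds for every closed set. Its exponent is that of Dudley's theorem on polytope approximation [20]. The primal and dual volume count in the proof adapts an idea of Arya *et al.* [21].

**Lemma 9.** *The set $I$ has at most $c_n(\bar R/\delta)^{(n-1)/2}$ even elements.*

*Proof.* Fix a nonempty $I_t$, and let $X=\{x_l:l\in I_t\}$. Then $t/2<V_P\le t$ on $X$. Put $\lambda=1/(4n)$, $\varrho(y)=\operatorname{dist}(y,\partial P)$ and

$$E(x)=x+\lambda(M_P(x)-x).$$

For $y\in E(x)$ there are $z,z'\in P$ with

$$y=(1-\lambda)x+\lambda z,\qquad(1+\lambda)x=y+\lambda z'.\tag{8}$$

Lemma 4 and the concavity of $\varrho$ on $P$ now show that, for $x\in X$ and $y\in E(x)$,

$$\operatorname{vol}E(x)\ge c_n't,\qquad V_P(y)\le2t,\qquad\tfrac12\varrho(x)\le\varrho(y)\le2\varrho(x).\tag{9}$$

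Choose a maximal subset $X'\subset X$ for which the sets $E(x)$ are pairwise disjoint. Every $u\in X$ satisfies $E(u)\cap E(x)\ne\emptyset$ for some $x\in X'$. By (8), $u$ then belongs to the convex set

$$G_x=\{v:x\in(1-\lambda')v+\lambda'P\},\qquad\lambda'=\frac{2\lambda}{1+\lambda}\le\frac1{2n}.$$

Lemma 4(ii) gives $V_P\le2t$ on $G_x$. Hence $|I_t|\le1400|X'|$.

For $a\in\{\delta,2\delta,4\delta,\dots\}$, let $m(t,a)$ be the number of $x\in X'$ with $a\le\varrho(x)<2a$. By (7), these classes exhaust $X'$. We bound $m(t,a)$ in two ways.

First, the corresponding sets $E(x)$ lie in $\{y\in P:\varrho(y)\le4a\}$. This layer has volume at most $4a\operatorname{area}(\partial P)\le c_naR^{n-1}$. By (9),

$$m(t,a)\le c_naR^{n-1}/t.$$

Second, their images under $\theta$ are disjoint. By (9) and Lemma 4(iii), they lie in $B(0,2n/a)$, and each has volume

$$\int_{E(x)}\frac{dy}{\det\Sigma(y)}\ge\frac{c_n'}t.$$

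Therefore $m(t,a)\le c_nt/a^n$.

For $A,A'>0$, the sum of $\min\{A/t,A't\}$ over all powers of two $t$ is at most $4\sqrt{AA'}$. Thus $\sum_tm(t,a)\le c_n(R/a)^{(n-1)/2}$. Summing this geometric series over $a$ proves the lemma. ∎

**Theorem 1.** *Suppose that* (A1) *and* (A2) *hold. Then Algorithm 1 either stops at a solution of* (1) *or generates a sequence $\{x_k\}\subset C$ that converges to a solution of* (1).

*Proof.* Assume that the algorithm does not stop. The iterates lie in $B(0,\bar R)$.

Suppose that $\|F(x_k)\|\ge\epsilon>0$ for all large $k$. Since $F$ is bounded and uniformly continuous on $B(0,\bar R+1)$, there is $\bar\alpha>0$ such that every trial step at most $\bar\alpha$ passes (4) in these iterations. So $\alpha_k$, and then $r_k$, are bounded away from zero. By (6), this is impossible for a bounded sequence. Hence

$$\liminf_{k\to\infty}\|F(x_k)\|=0,\tag{10}$$

and Step 5 adds a set to the stack infinitely often.

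We claim that each position of the stack is eventually occupied by one fixed set. This holds for the bottom position, because $R$ is doubled only finitely often.

Suppose that the first $h$ positions no longer change, and let $Q$ occupy position $h$. A set in position $h+1$ has the form $Q\cap B(x_k,2^{-h})$. If it is removed, it is disjoint from $C\cap D_l$ for all later $l$. Every later iterate lies in $C\cap D_l\cap Q$, and so has distance more than $2^{-h}$ from $x_k$. As $Q$ is bounded, only finitely many sets are removed from position $h+1$. Since sets are added infinitely often, this position is eventually filled permanently. The claim follows by induction.

The sets on the stack are nested. So for every $h$, all sufficiently late iterates lie in a set of diameter at most $2^{1-h}$. Thus $\{x_k\}$ is a Cauchy sequence. Its limit lies in $C$, and it is a zero of $F$ by (10) and continuity. ∎

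**Theorem 2.** *Suppose that* (A1)–(A3) *hold, and let $\epsilon>0$. Put*

$$\delta=\tfrac16\min\big\{R_0,\ \epsilon,\ (\epsilon/(2L))^{1/\beta}\big\},\qquad\nu=1+q+\#\{j:\tau_j>\epsilon\},$$

$$T=\min\left\{b_{\delta/(2n)}\,n\log_2\frac{2\bar R}\delta,\quad b_{\delta^2/(32\bar R)}\Big(\frac{\bar R}\delta\Big)^2,\quad c_n\Big(\frac{\bar R}\delta\Big)^{(n-1)/2}\right\}.$$

*Then Algorithm 1 finds $x_k\in C$ with $\|F(x_k)\|\le\epsilon$ within $O(\nu T)+\log_2(\epsilon/\delta)$ evaluations of $F$, where the implied constant is absolute. If $R_0\ge\|x^*\|$ and $\tau_1\le\epsilon$, then $\nu=1$.*

*Proof.* Suppose that $\|F(x_k)\|>\epsilon$ for all $k<N$. In these iterations, a trial step $\alpha$ can fail (4) only if $L(\alpha\|F(x_k)\|)^\beta>\frac12\|F(x_k)\|$. This requires

$$\alpha>(2L)^{-1/\beta}\epsilon^{1/\beta-1}\ge6\delta/\epsilon.$$

Hence $\alpha_k\ge3\delta/\epsilon$, and (5) gives $r_k\ge\delta$. The total number of rejected trials is at most $\log_2(\epsilon/\delta)$. Apart from these, each iteration uses two evaluations.

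At most $\nu$ entries are put on the stack during these iterations. Apply Lemmas 7–9 to each entry. At least $(N-1)/2$ of the iterations have either given parity, so $N=O(\nu T)$. ∎

**Corollary 1.** *Let* (A1) *hold, let $F$ be 1-Lipschitz, and let $R_0\ge\|x^*\|$ and $\tau_1\le\epsilon\le R_0$. Then Algorithm 1 reaches residual $\epsilon$ within $O_n((R_0/\epsilon)^{(n-1)/2})$ evaluations. If $C$ is the intersection of $\mathbb Z^s\times\mathbb R^{n-s}$ with a closed convex set, it does so within*

$$O\big(2^s\min\{n\log(2R_0/\epsilon),\,(R_0/\epsilon)^2\}\big)$$

*evaluations.*

*Proof.* Here $\nu=1$ and $\delta=\epsilon/12$. Apply Theorem 2 and Lemma 1(ii). ∎

**Remark 2.** Lemma 7 also applies to minimizing a 1-Lipschitz convex function $f$ over a nonempty set $C\cap B(0,R)$, to accuracy $\epsilon\le R$. Keep $Q=B(0,R)$ and use the even rule in every iteration. Replace $F(w_k)$ by a subgradient $g_k$ at $x_k$, and take $w_k=x_k-\epsilon g_k/\|g_k\|$, so that $r_k=\epsilon$. Stop when $g_k=0$ or $S_k=\emptyset$.

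If the $k$th cut removes a minimizer $x^*$, then $f(x^*)\ge f(x_k)+g_k^T(x^*-x_k)>f(x_k)-\epsilon$. Thus $O(2^sn\log(2R/\epsilon))$ first-order evaluations suffice over the mixed-integer points of a known closed convex set. For this problem, that saves the factor $d$ in the centerpoint bound of [10].

## 4. Lower Bounds

In place of numerical experiments, we compare Algorithm 1 with all deterministic methods. A method knows the constraint set and may evaluate $F$ anywhere in $\mathbb R^n$. We require it to evaluate $F$ at its output, which costs at most one extra evaluation.

We say that a method *needs $N$ evaluations* on a set if there is a monotone 1-Lipschitz $F$, with a zero in the set, for which none of the first $N-1$ queries is a feasible point with residual at most $\epsilon$. All our test mappings have the form $\mathrm{Id}-\operatorname{prox}_g$ with $g$ closed, proper and convex. Such mappings are monotone and 1-Lipschitz, and they vanish exactly at the minimizers of $g$.

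**Theorem 3.**

(i) *For every nonempty compact $C$ and every $\epsilon>0$, there is a closed convex $D$ such that every deterministic method needs $b_{2\epsilon}(C)$ evaluations on $C\cap D$.*

(ii) *For $0<\epsilon\le1/4$, every deterministic method needs at least $c_n\epsilon^{-(n-1)/2}$ evaluations on the unit sphere.*

*Proof.* Let $S$ be the feasible set. Suppose that $K$ is a nonempty closed convex set with $\operatorname{dist}(K,S)\ge2\epsilon$, and that $S$ cannot be covered by $N-1$ convex sets disjoint from $K$.

Answer each query $z_i$ by $z_i-p_i$, where $p_i$ is the projection of $z_i$ onto $K$. The convex sets $\{y:(z_i-p_i)^T(y-p_i)>0\}$, $i<N$, miss $K$. So some $x^*\in S$ lies in none of them.

Let $Z$ be the closed convex hull of $K\cup\{x^*\}$. Each $p_i$ is also the projection of $z_i$ onto $Z$. Hence the answers are values of $F=\mathrm{Id}-\operatorname{proj}_Z$. This mapping vanishes at $x^*$, and every feasible query has residual at least $2\epsilon$.

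For (i), we may assume that $b_{2\epsilon}(C)\ge2$. Take $D$ and $K$ attaining this number, and $S=C\cap D$.

For (ii), take $K=B(0,1-2\epsilon)$. A convex set disjoint from $K$ meets the sphere within a cap of height $2\epsilon$. Such a cap has relative area $O_n(\epsilon^{(n-1)/2})$. ∎

Part (ii) matches the first bound of Corollary 1. Part (i) shows that the separation number is the relevant parameter for each compact $C\subset B(0,R)$. For $\epsilon\le R$, the worst-case cost over convex side constraints lies between $b_{2\epsilon}(C)$ and $O\big(b_{\epsilon/(24n)}(C)\,n\log(2R/\epsilon)\big)$.

The last construction combines the resisting oracle of Nemirovski and Yudin [22], local smoothing as in [23], and the fibre-by-fibre argument of [10, 11].

**Theorem 4.** *Let $0\le s<n$, $d=n-s$ and $0<\epsilon\le(2^sn)^{-30}$. On $C=\{0,1\}^s\times[-1,1]^d$, every deterministic method needs*

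$$N=2^sd\,\big\lfloor\tfrac1{28}\log_2(1/\epsilon)\big\rfloor$$

*evaluations. For $s\le n/2$, this matches Corollary 1 with $R_0=\sqrt n$ up to an absolute constant.*

*Proof.* Put

$$m=\big\lfloor\tfrac1{28}\log_2(1/\epsilon)\big\rfloor,\quad a_r=\tfrac12\,16^{-r},\quad\sigma_r=4^{-r-1},\quad\gamma=\frac{a_m\sigma_m}N,\quad\lambda=\frac\gamma{2n}.$$

Write points as $(y,u)\in\mathbb R^s\times\mathbb R^d$. For $v\in\{0,1\}^s$, let $\ell_v(y)=\sum_i(1-2v_i)(y_i-v_i)$. This affine function vanishes at $v$ and is at least $1$ at every other binary vector.

*Construction.* We build a list of convex functions, called pieces. Each $v$ carries a level $r$, a centre $c\in\mathbb R^d$ and a set of used coordinates. Initially $r=0$, $c=0$ and no coordinate is used. We call $v$ *open* while $r<m$.

Whenever $v$ enters a level $r<m$, including level $0$, add the piece

$$a_r(\|u-c\|_\infty-3\sigma_r)-\ell_v(y).$$

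When $v$ enters level $m$, add the piece $a_m\sigma_m-\ell_v(y)$. The *candidates* of an open $v$ are the functions

$$a_r\big(\omega(u_i-c_i)+\sigma_r\big)-\ell_v(y),\qquad i\text{ unused},\ \omega=\pm1.$$

At the $j$th query $z_j$, $j<N$, choose a candidate with the largest value at $z_j$ among all open $v$. Add this candidate minus $j\gamma$ as a piece. For the chosen $v$, mark $i$ as used and set $\omega_i=\omega$. If all $d$ coordinates of $v$ are now used, $v$ enters the next level, with centre $c-2\sigma_r(\omega_1,\dots,\omega_d)$ and no used coordinates.

Let $f_j$ be the maximum of $0$ and all pieces added so far, and answer $z_j-\operatorname{prox}_{\lambda f_j}(z_j)$. Closing one $v$ takes $dm$ queries, so some $v$ remains open throughout. Put $f=f_{N-1}$ and $F=\mathrm{Id}-\operatorname{prox}_{\lambda f}$.

*The answers are values of $F$.* We claim that every piece added after step $j$ has value at most $f_j(z_j)-\gamma$ at $z_j=(y,u)$. Let the piece belong to $v$, and let $r$ and $c$ be the level and centre of $v$ just before step $j$.

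If the piece has level $r$, it comes from a candidate available at step $j$, lowered by at least $(j+1)\gamma$. The claim follows from the choice made at step $j$.

Otherwise put $U=a_r\max\{\sigma_r,\|u-c\|_\infty-3\sigma_r\}$. The first piece and the candidates of $v$ at level $r$ give

$$f_j(z_j)\ge U-j\gamma-\ell_v(y).$$

All later centres of $v$ are within $8\sigma_r/3$ of $c$ in the maximum norm. So a piece of higher level has value at most

$$\frac{a_r}{16}\big(\|u-c\|_\infty+3\sigma_r\big)-\ell_v(y)\le\frac U2-\ell_v(y).$$

Since $U/2\ge a_r\sigma_r/2\ge N\gamma\ge(j+1)\gamma$, the claim holds in this case too.

All pieces are $\sqrt n$-Lipschitz, so the claim gives $f=f_j$ on $B(z_j,\lambda\sqrt n)$. Both proximal points of $z_j$ lie in this ball, and therefore they coincide.

*The mapping $F$ has a zero in $C$.* Take a vector $v^*$ that is still open. Give its unused coordinates arbitrary signs, and let $u^*$ be the next centre that would result. For each level $r$ entered by $v^*$, the point $u^*$ is within $\sigma_r$ of the centre following that level, in the maximum norm. Hence all pieces of $v^*$ are nonpositive at $z^*=(v^*,u^*)$.

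All centres, including $u^*$, have maximum norm at most $2/3$. So every piece of another $v$ has value at most $\frac12(\frac43+\frac14)-1<0$ at $z^*$. Thus $z^*\in C$ and $f(z^*)=0=\min f$.

*No feasible query has small residual.* Let $z_j=(v,u)\in C$. Then $f(z_j)\ge\gamma$, by the candidates of $v$ if it was open and by its last piece otherwise. The point $p=\operatorname{prox}_{\lambda f}(z_j)$ satisfies

$$f(p)\ge\gamma-\lambda n=\gamma/2,\qquad\|p-z^*\|\le\|z_j-z^*\|\le2\sqrt n.$$

Since $F(z_j)/\lambda\in\partial f(p)$, convexity gives

$$\|F(z_j)\|\ge\frac{\lambda\gamma}{4\sqrt n}=\frac{\gamma^2}{8n^{3/2}}\ge\frac{2^{-14m}}{2^9\,4^sn^4}>\epsilon.$$

The last step uses $2^{-14m}\ge\epsilon^{1/2}$ and $2^94^sn^4\le(2^sn)^{13}<\epsilon^{-1/2}$. ∎

## 5. Conclusion

A derivative-free method can be made to converge on every closed constraint set, assuming only continuity and Minty's condition at one feasible point. For Lipschitz mappings, with a known radius and a prescribed tolerance, nonconvexity multiplies the classical evaluation bounds by at most a constant times the separation number. Among deterministic methods, the resulting bounds are optimal in the worst case over closed sets in fixed dimension, and over mixed-integer sets with $s\le n/2$ at high accuracy. We have not proved optimality of the dimension-free bound or lower bounds for randomized methods.
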